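# CYCLIC BREGMAN PROJECTIONS FOR THE VON NEUMANN ENTROPY: WRONG LIMITS, DIVERGENCE, AND A REMEDY

Claude

*Autonomous unpublished manuscript*

Cyclic entropic projections onto affine sets of matrices converge to the entropic projection onto the intersection if the intersection contains a positive definite matrix. For diagonal matrices, feasibility alone suffices. We show that it does not suffice for noncommuting matrices. In our examples each constraint is a linear subspace containing a positive definite matrix, but all common positive semidefinite points are singular. The iterates converge to a wrong point for two subspaces of $6\times6$ matrices, and for a cycle of hyperplanes of $10\times10$ matrices. For two subspaces of complex Hermitian $12\times12$ matrices they diverge, with a circle of cluster points. Both failures also occur for the three-marginal quantum Sinkhorn algorithm with a singular reference state. In contrast, a variant of Dykstra's algorithm, using an arbitrarily weak depolarization, converges to the exact solution from any positive definite state, for any finitely many closed convex sets of states with a common point.

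*Keywords:* Best approximation; Bregman projection; Constraint qualification; Dykstra's algorithm; Maximum entropy; Sinkhorn's algorithm; von Neumann entropy

*Mathematics Subject Classifications 2020:* Primary: 90C25; Secondary: 65K05, 81P17, 90C22

## 1. INTRODUCTION

Our setting is the space

$$E \text{ of Hermitian } d\times d \text{ matrices, with } \langle X,Y\rangle=\operatorname{tr}XY,$$

and the negative von Neumann entropy

$$f(\rho):=\operatorname{tr}(\rho\ln\rho-\rho),\qquad \rho\succeq0.$$

This function is Legendre [17]. It is also co-finite and very strictly convex, as Bauschke and Lewis require in [2]. Its Bregman distance is the quantum relative entropy

$$D(\rho,\rho')=\operatorname{tr}(\rho\ln\rho-\rho\ln\rho'-\rho+\rho').$$

If a closed convex set $Q$ meets $\operatorname{dom}f$ and $\rho'\succ0$, then $D(\cdot,\rho')$ has a unique minimizer $P_Q\rho'$ on $Q$.

Let $C_1,\dots,C_N$ be affine subspaces, each containing a positive definite matrix, and suppose that $C:=\bigcap_iC_i$ meets $\operatorname{dom}f$. Write $[n]\in\{1,\dots,N\}$ for the residue of $n$ modulo $N$. Starting from $\rho_0\succ0$, Bregman's method [5] generates the positive definite matrices

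$$\rho_n:=P_{C_{[n]}}\rho_{n-1}.\tag{1}$$

For affine constraints, Dykstra's algorithm with Bregman projections generates the same sequence [2, proof of Theorem 4.3]. Iterations of this kind are used for matrix nearness problems [12], kernel learning [16, 20] and quantum optimal transport [14]. The purpose is to compute $P_C\rho_0$, and two classical results guarantee success.

1. *The solution is interior.* If $C$ contains a positive definite matrix, then $\rho_n\to P_C\rho_0$ by [2, Theorem 4.3].
2. *The data commute.* For probability vectors, Csiszár [10, Theorem 3.2] proved the same conclusion without any positivity assumption on the solution. This is why iterative proportional fitting works for tables in which the margins force some entries to vanish.

The general theories that admit boundary solutions [1, 7, 8] use the implication $\rho_n\to c\Rightarrow D(c,\rho_n)\to0$. It fails for the von Neumann entropy [1, 13]. For Legendre functions continuous on a compact domain, Pauwels [19] showed that it holds only on polytopes. Thus the known proofs do not extend. To our knowledge, it has remained undecided whether the algorithm itself can fail.

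*We show that it can, both as a method for best approximation and as a convergent method for feasibility, and we give a modification that needs no constraint qualification.*

The examples start from a simple observation. If $a\to\infty$ and $b^2/a\to\phi>0$, then

$$\exp\left(-\begin{pmatrix}0&b\\b&a\end{pmatrix}\right)\longrightarrow\begin{pmatrix}e^\phi&0\\0&0\end{pmatrix},$$

although the upper left entry of the exponent is zero. Weis and Knauf [21] found that this effect makes maximum entropy inference discontinuous. Our task is to make exact projections onto fixed subspaces follow such a curve forever.

Section 2 prepares two matrix blocks for this purpose. Section 3 contains the constructions and the main result, Theorem 3.4. Section 4 characterizes the matrix algebras in which Csiszár's theorem survives, treats the quantum Sinkhorn algorithm, and proves convergence of the modified method.

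We write $\|\cdot\|$ for the operator norm, $|\cdot|$ for the Euclidean norm and $\oplus$ for the block diagonal sum. A *state* is a positive semidefinite matrix of trace one. We put $F:=\operatorname{Diag}(1,0)$ and $F':=\operatorname{Diag}(0,1)$.

## 2. TOOLS

### 2.1. The Iteration in Logarithmic Coordinates

Let $\Theta(X):=\operatorname{tr}e^{-X}$.

**Fact 2.1**

(i) Suppose a linear subspace $L\subseteq E$ contains no nonzero positive semidefinite matrix. Then $L^\perp$ contains a positive definite matrix, and $P_{L^\perp}(e^{-X})=e^{-X'}$, where $X'$ is the unique minimizer of $\Theta$ on $X+L$. Moreover, $D(e^{-X'},e^{-X})=\Theta(X)-\Theta(X')$.

(ii) If $0\preceq\rho\preceq TI$ and $0\prec\rho'\preceq TI$, then $D(\rho,\rho')\ge\|\rho-\rho'\|^2/(2T)$.

(iii) If $X,X'\succeq-\kappa I$, then $\|e^{-X}-e^{-X'}\|\le e^\kappa\|X-X'\|$.

(iv) If a linear subspace $Q$ contains a state, then the projection of any positive multiple of $\rho\succ0$ onto the states in $Q$ is $P_Q\rho/\operatorname{tr}P_Q\rho$.

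Item (i) follows from separation and [2, Fact 2.3], since $\nabla f=\ln$. Item (ii) holds because divided differences of $\ln$ on $(0,T]$ are at least $1/T$. Item (iii) is a consequence of Duhamel's formula, and (iv) follows by minimizing along rays.

In Sections 2 and 3 we take $C_i=L_i^\perp$, with each $L_i$ as in (i). To be able to start at the identity later, we allow one small perturbation per cycle.

**DEFINITION 2.2** Let $X_0\ne0$. A sequence $(X_n)_{n\ge0}$ is *admissible* if there are reals $\sigma_n$, with $\sigma_0=1$, such that:

(a) $\sigma_n=\sigma_{n-1}$ unless $[n]=1$, and $|\sigma_n-1|\le\frac12\min\{1,\|X_0\|^{-1}\}$;

(b) $X_n$ minimizes $\Theta$ on $X_{n-1}+(\sigma_n-\sigma_{n-1})X_0+L_{[n]}$;

(c) $\Theta(X_n)\le\Theta(X_0)+1$, and $e^{-X_n}-e^{-X_{n-1}}\to0$.

We call $(\sigma_n-\sigma_{n-1})X_0$ the *perturbation*. Its norm is at most $1$. We always write $\rho_n=e^{-X_n}$. By Fact 2.1, iteration (1) gives an admissible sequence with $\sigma_n\equiv1$. Every admissible sequence satisfies, for $n\ge1$,

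$$\rho_n\perp L_{[n]},\tag{2}$$

and, for $n\ge0$,

$$X_n\succeq-\kappa I,\qquad\kappa:=\ln(\Theta(X_0)+1).\tag{3}$$

**PROPOSITION 2.3** *Suppose $\Pi\in C$ is an orthogonal projector with $\Pi X_0\Pi=0$. Suppose also that some positive semidefinite $H\in L_1+\dots+L_N$ has kernel $\operatorname{ran}\Pi$. Then every positive semidefinite $\rho\in C$ satisfies $\rho=\Pi\rho\Pi$, and $P_C\rho_0=\Pi$. Along every admissible sequence, $\rho_n-\Pi\rho_n\Pi\to0$.*

*Proof* The first claim follows from $\langle H,\rho\rangle=0$. For such $\rho$ we have $D(\rho,\rho_0)=f(\rho)+\operatorname{tr}\rho_0$, which is smallest at $\rho=\Pi$. Finally, $(\rho_n)$ is bounded, and its cluster points lie in $C$ by (2) and (c). ∎

### 2.2. A Block with Polynomial Decay

For $\sigma\in[\frac12,\frac32]$ and real $t$, let

$$G_\sigma(t):=\begin{pmatrix}0&\sigma\\\sigma&t\end{pmatrix},\qquad g_\sigma(t):=\Theta(G_\sigma(t)).$$

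A diagonal block would give an entry $e^{-t}$ in the exponential. Here the corresponding entry decays only polynomially.

**PROPOSITION 2.4** *We have $g_\sigma>1$ and*

$$-g_\sigma'(t)=(e^{-G_\sigma(t)})_{22}\ge(2|t|+2)^{-2}.$$

*Moreover, $e^{-G_\sigma(t)}\to F$ as $t\to+\infty$, uniformly in $\sigma$.*

*Proof* The eigenvalues are $-\lambda<0$ and $t+\lambda$, where $\lambda(t+\lambda)=\sigma^2$ and $0<t+\lambda\le|t|+\sigma$. The first has the eigenvector $(t+\lambda,-\sigma)$. Hence the entry in question is at least $\sigma^2/((|t|+\sigma)^2+\sigma^2)$, which gives the bound. The limit follows since $\lambda\to0$. ∎

### 2.3. A Bordered Block

Let $p\in\{1,2\}$, $c,b\in\mathbb C^p$, $x,y\in\mathbb R$ and $z\in\mathbb C$. Define

$$K=K(c,b;x,y,z):=\begin{pmatrix}0_p&c&b\\c^*&x&z\\b^*&\bar z&y\end{pmatrix}.$$

When $x>0$ and $c\neq0$, define $\lambda=\lambda(c)>0$ and $\hat b$ by

$$\lambda(x+\lambda)=|c|^2,\qquad\hat b:=\frac{z}{x+\lambda}\,c.$$

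**PROPOSITION 2.5** *Suppose $x>0$ and $|c|\ge1$.*

(i) $\Theta(K)\ge e^\lambda+p-1$.

(ii) *Let $b=\hat b$. Then $(c,-\lambda,0)$ is an eigenvector with eigenvalue $-\lambda$, and $(u,0,0)\in\ker K$ whenever $u\perp c$. If the lower right $2\times2$ block is $\succeq\mu I$ with $\mu>0$, then the other two eigenvalues are at least $\mu$, so that $\Theta(K)\le e^\lambda+p-1+2e^{-\mu}$.*

(iii) *If $\Theta(K)\le e^\lambda+p-1+\delta$, then $|b-\hat b|\le3\sqrt{\delta\|K\|^3}$.*

*Proof* Let $\ell_1\le\ell_2\le\cdots$ be the eigenvalues of $K$. Its leading principal submatrix of order $p+1$ has eigenvalues $-\lambda$ and $x+\lambda$, and also $0$ if $p=2$. By interlacing, $\ell_1\le-\lambda$, and $\ell_2\le0$ if $p=2$. This proves (i). Multiplication and a second use of interlacing give (ii).

Under the hypothesis of (iii), $\ell_1\ge-\lambda-\delta$, and $|\ell_2|\le\delta$ if $p=2$. The vector $v=(c,-\lambda,0)$ satisfies $v^*Kv=-\lambda|v|^2$ and $|v|^2\le2|c|^2$. Since $0\preceq K-\ell_1I\preceq2\|K\|I$,

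$$|(K-\ell_1I)v|^2\le4\delta\|K\|\,|c|^2.$$

The last entry of $(K-\ell_1I)v$ is $(b-\hat b)^*c$. So the component of $b-\hat b$ along $c$ has length at most $2\sqrt{\delta\|K\|}$. If $p=2$, the orthogonal component has length $|\det(c\ b)|/|c|$, and

$$|\det(c\ b)|^2=\det K\le\delta\|K\|^3.$$

As $\|K\|\ge|c|\ge1$, (iii) follows. ∎

## 3. MAIN RESULT

Each of the following constructions depends on a sufficiently large integer $m$. Constants in $O(\cdot)$ are absolute. In each case $\Theta(X_0)=O(1)$, so that $\kappa=O(1)$ in (3). We drop the index from $g_\sigma$.

### 3.1. Two Subspaces and a Wrong Limit

Let $S:=\operatorname{Diag}(1,2)$. With $Y$ ranging over the real symmetric $2\times2$ matrices, put

$$L_1:=\{(-Y)\oplus SYS\oplus(\operatorname{tr}Y)F'\},\qquad L_2:=\{SYS\oplus(-Y)\oplus(\operatorname{tr}Y)F'\}.$$

Neither contains a nonzero positive semidefinite matrix. For a real matrix $P\oplus Q\oplus R$, the two constraints read

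$$P=SQS+R_{22}I\qquad\text{and}\qquad Q=SPS+R_{22}I.\tag{4}$$

Let

$$X_0:=\begin{pmatrix}0&m\\m&m^2\end{pmatrix}\oplus0_2\oplus G_1(0),\qquad\Pi:=F\oplus F\oplus F.$$

Taking $Y=F'$ in both subspaces and adding gives $H=3F'\oplus3F'\oplus2F'$. Thus Proposition 2.3 applies.

**PROPOSITION 3.1** *Along every admissible sequence, $\rho_n\to e^{\phi/2}F\oplus e^{\phi/2}F\oplus F$ for some $\phi>0$.*

*Proof* The third block of $X_n$ has the form $G_{\sigma_n}(t_n)$. Denote the first two blocks by $(Z_n,A_n)$ for even $n$ and by $(A_n,Z_n)$ for odd $n$. Up to the perturbation, step $n$ is

$$A_n=Z_{n-1}-Y,\qquad Z_n=A_{n-1}+SYS,\qquad t_n=t_{n-1}+\operatorname{tr}Y.\tag{5}$$

By (3), the first equation bounds $Y$ from above and the second bounds it from below. Hence $\|X_n\|=O(1+\|X_{n-1}\|)$, and so $\ln(1+|t_n|)=O(n+\ln m)$.

By (2), (4) and Proposition 2.4,

$$e^{-A_n}=Se^{-Z_n}S-g'(t_n)I\succeq(2|t_n|+2)^{-2}I.\tag{6}$$

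Together with (3), this gives $A_n=O(n+\ln m)$. Therefore

$$Z_n=SZ_{n-1}S+O(n+\ln m).$$

Summing the errors, we obtain

$$2^{-n}(Z_n)_{12}\to\beta=m+O(\ln m),\qquad4^{-n}(Z_n)_{22}\to\alpha=m^2+O(\ln m).$$

Fix $m$ so large that $\alpha,\beta>0$, and put $\phi:=\beta^2/\alpha$. By (5), $t_n\to\infty$. So the third block of $\rho_n$ tends to $F$, and $g'(t_n)\to0$.

The steps and the perturbations preserve the identity $(Z_n)_{11}+(A_n)_{11}=0$. Hence $a_n:=(Z_n)_{11}$ grows at most linearly. The smallest eigenvalue of $Z_n$ is thus $a_n-\phi+o(1)$, with unit eigenvector $(1,0)+O(2^{-n})$. The other eigenvalue is at least $(Z_n)_{22}$. Consequently $p_n:=(e^{-Z_n})_{11}$ satisfies

$$p_ne^{a_n}\to e^\phi.\tag{7}$$

By (6), the entries $11$, $12$ and $22$ of $e^{-A_n}$ are $p_n+o(1)$, $O(2^{-n})$ and $o(1)$, respectively. Jensen's inequality gives $e^{a_n}\le(e^{-A_n})_{11}=p_n+o(1)$. In view of (7), $p_n$ stays away from $0$.

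It follows that the largest eigenvalue of $e^{-A_n}$ is $p_n+o(1)$, with unit eigenvector $(1,0)+O(2^{-n})$. Since $\|A_n\|$ grows at most linearly,

$$-a_n=(A_n)_{11}=-\ln p_n+o(1).$$

Now (7) yields $p_n^2\to e^\phi$, which proves the claim. ∎

### 3.2. Hyperplanes and a Wrong Limit

Take $p=1$, and consider the real $10\times10$ matrices

$$X=K(b_1,b_2;x_1,x_2,z)\oplus\operatorname{Diag}(2x_1-z,\ 2x_2-z,\ r)\oplus G_\sigma(z)\oplus G_\sigma(t).$$

For $j\in\{1,2\}$, a *round* consists of four line minimizations over $s\in\mathbb R$:

1. add $s(1,-1,1)$ to $(x_j,r,t)$;
2. add $s$ to $z$;
3. add $s$ to $b_j$;
4. add $s(-1,100,1)$ to $(x_j,r,t)$.

A cycle is a round with $j=2$ followed by a round with $j=1$. This defines lines $L_1,\dots,L_8$, with $L_2=L_6$, each spanned by an indefinite matrix.

Let $X_0$ have $x_1=4^m$, $b_1=2^m$, $r=100^m$, $\sigma=1$, and all other parameters zero. Put $\Pi:=1\oplus0_5\oplus F\oplus F$. Proposition 2.3 applies with the matrix $H$ whose parameters are

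$$x_1=x_2=1,\quad z=\tfrac12,\quad r=196,\quad t=6,\quad b_1=b_2=\sigma=0.$$

Indeed, $H$ arises from taking $s=2$ in both moves of type 1, $s=1$ in both moves of type 4, and $s=\frac12$ in one move of type 2.

**PROPOSITION 3.2** *Along every admissible sequence, $\rho_n\to e^\phi\oplus0_5\oplus F\oplus F$ for some $\phi>0$.*

*Proof* Number the rounds $k=m,m+1,\dots$. By symmetry, consider a round with $j=2$, and write $x=x_1$. Assume that at its start, after any perturbation,

$$\frac{x}{4^k},\ \ \frac{r}{100^k},\ \ \frac{b_1}{\sqrt x}\ \in[\tfrac12,2],\qquad|x_2|\le x,\qquad|t|\le r.\tag{8}$$

By (3), $b_2=O(x)$. Below, $r$ keeps its value at the start of the round, and primes mark updated values.

*Step 1.* Applied to the entries $x_2+s$ and $r-s$, (3) gives $s=O(r)$. So $t'=O(r)$. The only negative entry of the direction matrix is the one at $r$. Hence (2) gives $e^{-r'}\ge-g'(t')$. By Proposition 2.4 and (3), $r'=O(k)$. Thus $x_2'=r+O(x)$.

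*Step 2.* By (3), the new $z$ lies in $[-\kappa,2x+\kappa]$. Condition (2) reads

$$e^{-(2x-z)}+e^{-(2x_2'-z)}=-g'(z)+2(e^{-K})_{23}.$$

By (3), $e^{-K}$ and $e^{-K}K$ are $O(1)$. Since the last column of $K$ is $(b_2,z,x_2')$, the last column of $e^{-K}$ is $O(x/r)=O(25^{-k})$. On the other hand, $-g'(z)$ is at least a positive constant times $16^{-k}$. The second exponential on the left is at most $e^{-r}$. We conclude that $z=2x+O(k)$.

*Step 3.* The lower right block of $K$ is now $\succeq(x/2)I$. Comparison with $\hat b$ shows that Proposition 2.5(iii) applies with $\delta=2e^{-x/2}$. Also $\|K\|=O(r)$, by (3) and the value of $\operatorname{tr}K$. Hence

$$b_2'=\frac{zb_1}{x+\lambda}+O(e^{-x/5}),\qquad\lambda=\lambda(b_1)\le4.$$

*Step 4.* Let $y$ be the new value of $x_2$. Again (3) gives $s=O(r)$ and $t''=O(r)$. By (2),

$$(e^{-K})_{33}+2e^{-(2y-z)}\ge-g'(t'')\ge c_0r^{-2},\tag{9}$$

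with an absolute constant $c_0>0$. Replace $b_2'$ by $\hat b$ to obtain a matrix $\hat K$. By Fact 2.1(iii), this changes $e^{-K}$ by $O(e^{-x/5})$.

The matrix $\hat K$ has the eigenvector $(b_1,-\lambda,0)$. On its orthogonal complement, in the normalized basis $(\lambda,b_1,0)$, $(0,0,1)$, it is represented by

$$B=\begin{pmatrix}x&2x\\2x&y\end{pmatrix}+O(k).$$

Let $\nu$ be the smallest eigenvalue of $B$. By (3), $\nu\ge-O(1)$. Testing with $(2,-1)$ gives $y\ge4x-O(k)$. So the second term in (9) is at most $2e^{-x}$, and

$$e^{-\nu}\ge(e^{-\hat K})_{33}\ge\tfrac12c_0r^{-2}.$$

Thus $\nu=O(k)$. The equation $\det(B-\nu I)=0$ now yields $y=4x+O(k)$, and therefore

$$r''=100r+O(x),\qquad t''=t+2r+O(x),\qquad\frac{b_2'}{\sqrt y}=\frac{b_1}{\sqrt x}+O(k4^{-k}).$$

Including the perturbation, each of the three ratios in (8) changes by $O(2^{-k})$ from one round to the next. They equal $1$ in $X_0$, so (8) persists if $m$ is large.

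The third ratio converges to some $\sqrt\phi>0$. Hence $\lambda\to\phi$, while $z,t\to\infty$. Propositions 2.3, 2.4 and 2.5(ii) give the asserted limit for the iterates produced by Step 3. By Definition 2.2(c), the whole sequence has this limit. ∎

### 3.3. Two Subspaces and No Limit

We now take $p=2$ and rotate one coordinate of the border by angles of order $1/k$. The angles are not summable, but their squares are.

Write $\eta\in\mathbb R^3$ with $\eta_3>0$ as $\eta=w(t^2+s,\,t,\,1)$. The matrix

$$M:=4\begin{pmatrix}1&2&1\\0&1&1\\0&0&1\end{pmatrix}$$

acts by $(w,t,s)\mapsto(4w,t+1,s)$. Let $\chi(\eta):=\eta_1+2\eta_3$. Since $I\pm M$ are invertible, there is a real-linear map $\zeta:\mathbb R^3\to\mathbb C$ such that

$$\zeta(\eta)+\overline{\zeta(M\eta)}=2\eta_1+2(1+\mathrm i)\eta_2.$$

For $\eta,\xi\in\mathbb R^3$ put $x=\chi(\eta)$, $y=\chi(\xi)$ and $z=\zeta(\eta)+\overline{\zeta(\xi)}$. If $\xi=M\eta$ and $|s|\le\frac14$, then, with $u=(t,\,t+1-\mathrm i)^T$ and $S=\operatorname{Diag}(1,2)$,

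$$\begin{pmatrix}x&z\\\bar z&y\end{pmatrix}=wS\left[uu^*+\begin{pmatrix}2+s&s\\s&1+s\end{pmatrix}\right]S\succeq\frac w2I.\tag{10}$$

With $\mathbf 1=(1,1,1)$, consider the $12\times12$ matrices

$$X=K(c,b;x,y,z)\oplus\operatorname{Diag}(M\eta-\xi)\oplus\operatorname{Diag}(M\xi-\eta)\oplus G_\sigma(\mathbf 1\cdot(\eta+\xi)).$$

Exchanging the pairs $(\eta,c)$ and $(\xi,b)$ merely permutes rows and columns. Let $L_1$ consist of the directions obtained by varying $\xi$, $b$ and $\operatorname{Im}c_2$. Let $L_2$ consist of those obtained by varying $\eta$, $c$ and $\operatorname{Im}b_2$. A positive semidefinite member of $L_1$ has $b=c=0$, $\xi\le0$ and $\mathbf 1\cdot\xi\ge0$, so it vanishes. The same holds for $L_2$.

Let $X_0$ be given by

$$\eta=4^m(m^2,m,1),\quad c=\sqrt{\chi(\eta)}\,(1,1)^T,\quad\xi=M\eta,\quad b=\hat b,\quad\sigma=1.$$

Then $\Theta(X_0)=O(1)$ by (10) and Proposition 2.5(ii). Put $\Pi:=I_2\oplus0_8\oplus F$. Proposition 2.3 applies: for $H$ take the same $\eta$, with $\xi=M\eta-\mathbf 1$, $b=c=0$ and $\sigma=0$.**PROPOSITION 3.3** *For every admissible sequence there are nonzero numbers $\gamma_1,\gamma_2$ such that*

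$$\rho_n=\exp(v_nv_n^*)\oplus0_8\oplus F+o(1),\qquad v_n=\begin{pmatrix}\gamma_1e^{\mathrm i\vartheta_n}\\\gamma_2\end{pmatrix},\quad\vartheta_n=\sum_{k=m}^{m+n-1}\frac1k.$$

*Proof* Number the steps $k=m,m+1,\dots$. By symmetry, consider a step along $L_1$. Let $(\eta,c)$ be the input pair after any perturbation, and put $\beta:=c/\sqrt x$. Assume that

$$\tfrac12\le w4^{-k}\le2,\quad|t-k|\le1,\quad|s|\le\tfrac14,\quad|\beta|\le2,\quad|\beta_1|\ge\tfrac12.\tag{11}$$

Let $J$ be the map that deletes the imaginary part of the second coordinate. We claim that the output pair $(\xi',b')$ satisfies

$$\xi'=M\eta+O(k),\qquad\frac{b'}{\sqrt{\chi(\xi')}}=\Big(1+\frac{\mathrm i}k\Big)J\beta+O(k^{-2}).\tag{12}$$

The last three blocks contribute to $\Theta$ the amount

$$W(\xi):=\sum_je^{(\xi-M\eta)_j}+\sum_je^{(\eta-M\xi)_j}+g(\mathbf 1\cdot(\eta+\xi)).$$

Put $T:=\mathbf 1\cdot(\eta+M\eta)$, which is of order $k^24^k$, and $\xi^\circ:=M\eta-3k\mathbf 1$. Since $M\xi^\circ-\eta\ge w\mathbf 1$, we have $W(\xi^\circ)\le g(T-9k)+4e^{-3k}$.

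Suppose that $W(\xi)\le W(\xi^\circ)+e^{-3k}$. Because $e^3>16$, Proposition 2.4 gives

$$W(\xi)<g(T-9k-1)<2$$

for large $m$. As $g>1$, every exponential in $W(\xi)$ is then less than $1$. As $g$ decreases, $\mathbf 1\cdot(M\eta-\xi)<9k+1$. Hence

$$0\le M\eta-\xi\le(9k+1)\mathbf 1.\tag{13}$$

In particular, $W$ attains its minimum at a point $\xi^\sharp$ of the box (13). On this box, the lower right block of $K$ is $\succeq(w/3)I$, by (10).

Let $c'$ and $K'$ be the values of $c$ and $K$ after the step. Compare the output with the competitor $(Jc,\xi^\sharp,\hat b)$. Proposition 2.5(ii) gives

$$\big[\Theta(K')-e^{\lambda(c')}-1\big]+\big[e^{\lambda(c')}-e^{\lambda(Jc)}\big]+\big[W(\xi')-W(\xi^\sharp)\big]\le\delta:=2e^{-w/3}.$$

The first bracket is nonnegative by Proposition 2.5(i). The second is nonnegative because $|c'|^2=|Jc|^2+|c'-Jc|^2$, and the third by the choice of $\xi^\sharp$. So each is at most $\delta$.

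The bound on the third bracket puts $\xi'$ in the box (13). The bound on the second gives $|c'-Jc|^2=O(\delta x)$. By (3) and the value of $\operatorname{tr}K'$, we have $\|K'\|=O(k^24^k)$. Thus the bound on the first bracket and Proposition 2.5(iii) give

$$b'=\frac{z}{x+\lambda(c')}\,c'+O(e^{-w/7}).\tag{14}$$

On the box (13), formula (10) shows that $z/\sqrt{xy}=1+\mathrm i/k+O(k^{-2})$. This proves (12).

The output pair is the next input pair, up to a perturbation of size $O(1)$. By (12), each of $w4^{-k}$, $t-k$ and $s$ changes by $O(k^34^{-k})$ per step. The next value $\beta^+$ of $\beta$ satisfies

$$\beta_1^+=e^{\mathrm i/k}\beta_1+O(k^{-2}),\qquad\operatorname{Re}\beta_2^+=\operatorname{Re}\beta_2+O(k^{-2}),\qquad\operatorname{Im}\beta_2^+=O(1/k).$$

Initially $\beta=(1,1)^T$. So (11) persists if $m$ is large, and after $n$ steps $\beta=v_n+o(1)$, with $\gamma_j=1+O(1/m)$.

Finally, $\lambda(c')=|\beta|^2+o(1)$. By (14), Proposition 2.5(ii) and Fact 2.1(iii),

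$$e^{-K'}=\exp(\beta\beta^*)\oplus0_2+o(1).$$

Propositions 2.3 and 2.4 take care of the remaining blocks. ∎

### 3.4. The Theorem

**THEOREM 3.4** *In each of the following cases there are linear subspaces $C_1,\dots,C_N$ of $E$, each containing a positive definite matrix, and a starting point $\rho_0\succ0$, such that $P_C\rho_0$ is a projector of rank three and iteration (1) behaves as stated.*

(i) *$d=6$, $N=2$: the iterates converge to a point of $C$ other than $P_C\rho_0$.*

(ii) *$d=10$, $N=8$, and the $C_i$ are hyperplanes, one of them listed twice: the iterates converge to a point of $C$ other than $P_C\rho_0$.*

(iii) *$d=12$, $N=2$: the iterates diverge. Their cluster points form a circle that does not contain $P_C\rho_0$.*

*With $d$ increased by two, and with a ninth hyperplane in case (ii), there are also examples with $\rho_0=I$ in which $P_C\rho_0$ is not a cluster point and, in case (iii), the iterates diverge.*

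*All these failures persist when every constraint is intersected with $\{\operatorname{tr}\rho=1\}$.*

*Proof* Apply Propositions 2.3 and 3.1–3.3 with $\sigma_n\equiv1$. For (iii), use

$$\exp(vv^*)=I+\frac{e^{|v|^2}-1}{|v|^2}\,vv^*,$$

together with $\vartheta_n\to\infty$ and $\vartheta_{n+1}-\vartheta_n\to0$. In all three cases the traces converge to a positive number, and no cluster point is a multiple of $\Pi$. By Fact 2.1(iv), the failures survive normalization.

To start at the identity, let $a:=\frac13\ln2$ and

$$\tilde X_0:=\operatorname{Diag}(2a,-a)\oplus(X_0+hI),$$

where $h$ is large compared with the now fixed $m$. Extend the members of each $L_i$ by zeros. In cases (i) and (iii), adjoin $\tilde X_0$ to $L_1$. In case (ii), put the line $\mathbb R\tilde X_0$ at the beginning of the cycle. Since $\operatorname{Diag}(2a,-a)$ is indefinite, Fact 2.1(i) still applies.

The negative logarithms of the iterates from $I$ have the form $\sigma\operatorname{Diag}(2a,-a)\oplus(X+\sigma hI)$. The corresponding value of $\Theta$ is

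$$\pi(\sigma)+e^{-h\sigma}\Theta(X),\qquad\pi(\sigma):=e^{-2a\sigma}+e^{a\sigma}.$$

From the first step on, this value is at most $\pi(1)+e^{-h}\Theta(X_0)$. The function $\pi$ is strongly convex, with minimizer $1$. Therefore

$$|\sigma-1|=O(e^{-h/2}),\qquad\Theta(X)\le e^{h(\sigma-1)}\Theta(X_0).$$

Differences of consecutive iterates tend to $0$ by Fact 2.1. Hence so do the differences of consecutive values of $\sigma$ and of $e^{-X}$. For large $h$, the matrices $X$ obtained after the original $N$ steps of each cycle, preceded by $X_0$, thus form an admissible sequence. So the last block of a cluster point is never a multiple of $\Pi$, and in case (iii) the normalized last blocks diverge.

It remains to identify the projection of $I$. Feasible positive semidefinite matrices are supported on $\mathbb C\oplus\mathbb C\oplus\operatorname{ran}\Pi$. Average such a matrix under conjugation by the unitaries that preserve these three summands. This does not increase $f$. It preserves feasibility, because $\Pi\in C$ and $\Pi X_0\Pi=0$. By uniqueness, the last block of the projection is a multiple of $\Pi$. The projection is therefore not a cluster point, with or without normalization. ∎

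**Remark 3.5**

- Theorems 3.2 and 4.3 of [2] become false if their constraint qualification is weakened to $C\cap\operatorname{dom}f\neq\emptyset$, even when every $C_i$ meets $\operatorname{int}(\operatorname{dom}f)$.
- For $\rho_0=I$, the normalized projection is the feasible state of maximum entropy. So the method can miss this state when started from the maximally mixed one.
- Bolte and Pauwels [3] obtained divergence of several descent methods by constructing special convex functions. Here the function is the standard entropy, and only linear constraints and a starting point are chosen.
- The examples are specially constructed. We do not claim that failure is generic, and we do not know whether the iterates can diverge for a cycle of hyperplanes.

## 4. APPLICATIONS

The first example uses only $2\times2$ blocks. This shows that commutativity is exactly what Csiszár's theorem needs.

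**COROLLARY 4.1** *For a unital $*$-algebra $\mathcal A$ of complex matrices, the following are equivalent.*

(i) *$\mathcal A$ is commutative.*

(ii) *Let $C_1,C_2$ be any linear subspaces of the Hermitian part of $\mathcal A\oplus\mathcal A\oplus\mathcal A$ that have a state in common and each contain a positive definite matrix. Then, for every positive definite $\rho_0$ in this algebra, the normalized iterates (1) converge to the normalization of $P_C\rho_0$.*

*Proof* If (i) holds, diagonalize $\mathcal A$ and apply [10, Theorem 3.2]. That theorem says that cyclic entropy projections onto finitely many linear families on a finite set, started from a positive distribution, converge to the projection onto their nonempty intersection.

Otherwise there is a nonzero $*$-homomorphism from the $2\times2$ matrices into $\mathcal A$. It multiplies traces by a positive constant. Let $\iota$ be its blockwise extension, and apply $\iota$ to the $X_0,L_1,L_2$ of Section 3.1. The function $\Theta$ changes only by a positive factor and an additive constant. So the new iterates are $\iota(\rho_n)+I-\iota(I)$. By Proposition 2.3, the projection is $\iota(\Pi)+I-\iota(I)$. Proposition 3.1 shows that (ii) fails. ∎

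The quantum Sinkhorn algorithm projects cyclically, in relative entropy, onto the sets of states that have one prescribed marginal. Feliciangeli, Gerolin and Portinale [14] proved convergence for positive definite reference states. Classical matrix scaling also tolerates zeros in the reference, by [10]. For a singular reference state we use the usual convention that $D(\rho,\rho')=+\infty$ unless $\operatorname{ran}\rho\subseteq\operatorname{ran}\rho'$.

**THEOREM 4.2** *There is a singular reference state on a tensor product of three finite-dimensional spaces with the following property. Some state with three maximally mixed marginals has finite relative entropy with respect to it, but the quantum Sinkhorn iterates for these marginals diverge. There is another such reference state for which they converge to a state that is not the minimizer.*

*Proof* Take the normalized example (iii), or respectively (i), of Theorem 3.4. Choose spanning families $A_1,\dots,A_k$ of $L_1$ and $B_1,\dots,B_k$ of $L_2$, each with sum zero and with all norms less than $\frac12$. Then the matrices

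$$T_{ab}:=k^{-2}(I+A_a+B_b)$$

are positive definite and sum to $I$.

Fix an odd $q\ge k^2d$, and identify $\mathbb C^k\otimes\mathbb C^k\otimes\mathbb C^d$ with a subspace of $\mathbb C^q$. We use the secret sharing isometry of Cleve, Gottesman and Lo [9],

$$Ue_j:=q^{-1/2}\sum_{l\bmod q}e_l\otimes e_{l+j}\otimes e_{l+2j}.$$

Any two of the three indices determine $(l,j)$. So the marginal of $Uuv^*U^*$ on any one factor is $(v^*u)I/q$. Define the isometry

$$V\psi:=\sum_{a,b}e_a\otimes e_b\otimes U\big(e_a\otimes e_b\otimes T_{ab}^{1/2}\psi\big).$$

Give the factor carrying $e_a$ to the first party, the factor carrying $e_b$ to the second, and one output factor of $U$ to each of the three parties. For a state $\rho$, the marginals of $V\rho V^*$ are

$$\operatorname{Diag}\Big(\frac{1+\langle A_a,\rho\rangle}{k}\Big)_a\otimes\frac Iq,\qquad\operatorname{Diag}\Big(\frac{1+\langle B_b,\rho\rangle}{k}\Big)_b\otimes\frac Iq,\qquad\frac Iq.$$

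The first is maximally mixed if and only if $\rho\in C_1$, and the second if and only if $\rho\in C_2$.

Take $V\rho_0V^*$ as the reference state. The states of finite relative entropy are those of the form $V\rho V^*$, and $V$ preserves relative entropy. Thus the first two Sinkhorn steps reproduce (1), and the third changes nothing. ∎

We finish with a method that does converge. A *channel* is a completely positive, trace-preserving linear map between matrix algebras. Every channel $\Phi$ satisfies $D(\Phi\rho,\Phi\rho')\le D(\rho,\rho')$ for states $\rho,\rho'$ [18].

**THEOREM 4.3** *Let $\Phi_1,\dots,\Phi_N$ be channels. Let $Q_i$ be a compact convex set of positive definite states in the target space of $\Phi_i$. Suppose that*

$$C:=\{\rho\text{ a state}:\ \Phi_i\rho\in Q_i\text{ for all }i\}\neq\emptyset.$$

*Extend the indices periodically. Let $\rho_0$ be a positive definite state, let $q_n:=0$ for $n\le0$, and define*

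$$\begin{aligned}
\tau_n&:=P_{Q_n}\exp\big(\ln(\Phi_n\rho_{n-1})+q_{n-N}\big),&h_n&:=\ln\tau_n-\ln(\Phi_n\rho_{n-1}),\\
\rho_n&:=z_n^{-1}\exp\big(\ln\rho_{n-1}+\Phi_n^*h_n\big),&q_n&:=q_{n-N}-h_n,
\end{aligned}$$

*where $z_n$ normalizes the trace. Then $D(P_C\rho_0,\rho_n)\to0$, and hence $\rho_n\to P_C\rho_0$.*

*Proof* A positive definite state dominates a positive multiple of a member of $C$. Its image under $\Phi_n$ is therefore positive definite, and the sequences are well defined. Optimality of $\tau_n$ means that

$$\langle q_n,\tau_n-\tau\rangle\ge0\qquad(\tau\in Q_n).\tag{15}$$

For $n\le0$, choose any $\tau_n\in Q_n$. Monotonicity of $D$ under $\Phi_n$ gives

$$\ln z_n=\langle h_n,\Phi_n\rho_n\rangle-D(\rho_n,\rho_{n-1})\le-D(\Phi_n\rho_n,\tau_n)\le0.$$

Let $\sum_k$ run over $n-N<k\le n$, and put

$$\Delta_n:=\sum_{j=1}^n\ln z_j+\sum_k\langle q_k,\tau_k\rangle.$$

By (15), applied at the index $n-N$,

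$$\Delta_{n-1}-\Delta_n\ge\langle h_n,\tau_n\rangle=D(\tau_n,\Phi_n\rho_{n-1}).\tag{16}$$

By induction, $\ln\rho_n=\ln\rho_0-\sum_k\Phi_k^*q_k-\big(\sum_{j\le n}\ln z_j\big)I$. So, for every state $c$,

$$D(c,\rho_0)+\Delta_n=D(c,\rho_n)+\sum_k\langle q_k,\tau_k-\Phi_kc\rangle.\tag{17}$$

For $c\in C$, all terms on the right are nonnegative. Thus $\Delta_n$ decreases to a finite limit $\Delta$. By (16) and Fact 2.1(ii), the numbers $r_n:=\|\tau_n-\Phi_n\rho_{n-1}\|$ are square summable.

From here on, constants may depend on the data. The logarithm is Lipschitz near each compact set $Q_i$, so $h_n=O(r_n)$. Fact 2.1(ii), used in both orders, gives

$$\|\rho_n-\rho_{n-1}\|^2\le\langle\Phi_n^*h_n,\rho_n-\rho_{n-1}\rangle.$$

Hence $\rho_n-\rho_{n-1}=O(r_n)$, and all cluster points of $(\rho_n)$ lie in $C$. Taking $c=\rho_n$ in (17), we obtain

$$D(\rho_n,\rho_0)+\Delta_n=O\Big((r_1+\dots+r_n)(r_{n-N+1}+\dots+r_n)\Big).$$

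For every nonnegative square summable sequence, this product has limit inferior $0$ [2, Proposition 3.1]. So some cluster point $\bar\rho\in C$ satisfies $D(\bar\rho,\rho_0)+\Delta=0$. Taking $c=P_C\rho_0$ in (17) now yields

$$D(P_C\rho_0,\rho_n)\le D(P_C\rho_0,\rho_0)+\Delta_n\le D(\bar\rho,\rho_0)+\Delta_n\to0.\qquad∎$$

**Remark 4.4**

- Theorem 4.3 covers *arbitrary* closed convex sets of states $C_1,\dots,C_N$ with a common point. Fix $\varepsilon\in(0,1)$, and take $\Phi_i\rho=(1-\varepsilon)\rho+\varepsilon(\operatorname{tr}\rho)I/d$ and $Q_i=\Phi_iC_i$. These channels are injective, so the limit is the exact projection onto $\bigcap_iC_i$. For $\varepsilon=0$ the recursion is that of [2], which can fail by Theorem 3.4.
- If $\Phi_i$ is a partial trace and $Q_i=\{\tau_i\}$ with $\tau_i\succ0$, then the step simply adds $(\ln\tau_i-\ln\Phi_i\rho)\otimes I$ to $\ln\rho$ and normalizes. For diagonal data this explicit step equals the exact Sinkhorn step. Restricted to the support of the reference state, it converges correctly on the examples of Theorem 4.2, where the exact step does not.
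- The convergence argument is that of Boyle and Dykstra [4], as developed in [2]. The update is a relative of generalized iterative scaling [11] and of its matrix version due to Ji [15]. The bound $z_n\le1$ is a known form of the monotonicity of relative entropy; see [6].
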